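# Covering Normal Distributions by k Balls: the Exponent k log k Is Optimal under ETH for 3×3 Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nielsen and Hadjeres gave one running time for $(1+\epsilon)$-approximate $k$-center clustering of spherical, diagonal and fixed-mean normal distributions under the Fisher information metric. For fixed $\epsilon$, it depends on $k$ as $2^{O(k\log k)}$. Assuming the Exponential Time Hypothesis (ETH), we prove that this cannot be improved to $2^{o(k\log k)}$ for fixed-mean normal distributions, already with three variables and $\epsilon=10^{-7}$. Three variables are necessary: for fixed $\epsilon$, we give a $2^{O(k)}N$-time algorithm for $N$ points in any fixed product of hyperbolic spaces and lines. This covers $2\times2$ covariance matrices and diagonal normal distributions of fixed dimension. For diagonal distributions with at least two variables, ETH excludes a dependence $2^{o(k)}$ for every fixed ratio below 2.

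## 1 Introduction and prior work

For a set $P$ of $N$ points in a metric space, let $R_k(P)$ be the least radius of $k$ equal balls, centered anywhere, that cover $P$. A $(1+\epsilon)$-approximation of the $k$-center problem returns a number between $R_k(P)$ and $(1+\epsilon)R_k(P)$. In Euclidean space of arbitrary dimension, guessing the clusters of a few points achieves this with a dependence $2^{O(k\log k)}$ on $k$, for fixed $\epsilon$ [3].

Nielsen and Hadjeres [17] carried this bound over to three families of $d$-variate normal distributions, all of which they describe as hyperbolic. Up to scale, the three Fisher geometries are the hyperbolic space $\mathbb H^{d+1}$, the product $(\mathbb H^2)^d$, and the cone $\mathcal P_d$ of positive definite matrices [8].

For fixed $d$, one expects the bound to be far from optimal. In $\mathbb R^d$ the dependence drops to $(k/\epsilon)^{O(k^{1-1/d})}$ [1], which is essentially tight under ETH [4]. Hyperbolic spaces admit covering with a constant additive error [7], small separators [14], and coresets of size independent of the radius [18]. For fixed $d$ and $\epsilon$, the lower bounds we know of for the three families are subexponential in $k$.

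We show that the expectation is wrong for covariance matrices, and that under ETH the three families have three different complexities. The table gives the dependence on $k$ for fixed $d$ and $\epsilon$.

| Family | Achievable | Excluded by ETH |
|---|---|---|
| spherical | $2^{O(k^{d/(d+1)})}$ (Prop. 5, from known ideas) | |
| diagonal, $d\ge2$ | $2^{O(k)}$ (Prop. 3) | $2^{o(k)}$, for $\epsilon<1$ (Prop. 4) |
| fixed mean, $d=2$ | $2^{O(k)}$ (Prop. 3) | |
| fixed mean, $d\ge3$ | $2^{O(k\log k)}$ ([17], see Sect. 4) | $2^{o(k\log k)}$, for $\epsilon\le10^{-7}$ (Prop. 2) |

Lower bounds concern deterministic algorithms on rational inputs and allow any polynomial factor in the input length. Upper bounds count operations on real numbers, with unit cost for elementary functions, distances and geodesic $\alpha$-midpoints. We do not optimize the constant $10^{-7}$ or study the dependence on $\epsilon$.

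The last row is the main result. Lower bounds of this form usually come from $k\times k$ table problems [15]. We instead make each ball do the work of about $\log k$ vertices of a vertex cover. Merging several sets into one is a known device for set cover [9], but here the geometry offers only a sparse family of merged sets, namely collinear ones. We prove that this family suffices.

Section 2 collects distance estimates, Section 3 proves the main lower bound, and Section 4 treats the other families.

## 2 Marginals and distances in the cone of covariance matrices

We equip $\mathcal P_d$ with the length element $\operatorname{tr}\big((Q^{-1}dQ)^2\big)$, whose distance is

$$\rho(Q,Q')=\big\|\log(Q^{-1/2}Q'Q^{-1/2})\big\|_F .$$

This is $\sqrt2$ times the Fisher distance between $\mathcal N(\mu_0,Q)$ and $\mathcal N(\mu_0,Q')$. Inversion and the maps $Q\mapsto GQG^\top$, for invertible $G$, are isometries.

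**Definition 1.** *The marginal $\Pi\in\mathcal P_{d-1}$, conditional variance $\sigma>0$ and regression vector $\theta$ of $Q\in\mathcal P_d$ are defined by*

$$Q=\begin{pmatrix}\Pi&\Pi\theta\\ \theta^\top\Pi&\sigma+\theta^\top\Pi\theta\end{pmatrix}.$$

Thus $\sigma=\det Q/\det\Pi=1/(Q^{-1})_{dd}$.

**Lemma 1.** *For $Q,Q'\in\mathcal P_d$, put $\rho_0^2=\rho(\Pi,\Pi')^2+\ln^2(\sigma/\sigma')$. Then*

$$\rho_0\le\rho(Q,Q')\le\rho_0+\|\theta-\theta'\|\sqrt{2\|\Pi\|/\sigma}.$$

*Proof.* Translations of $\theta$ have the form $Q\mapsto GQG^\top$, so we may compute the length element at $\theta=0$. It equals

$$\operatorname{tr}\big((\Pi^{-1}d\Pi)^2\big)+(d\sigma/\sigma)^2+2\,d\theta^\top\Pi\,d\theta/\sigma .$$

Dropping the last term gives the lower bound. For the upper bound, move $\theta$ straight to $\theta'$, then move $(\Pi,\sigma)$ along a geodesic. ∎

Now let $d=3$ and write $\hat\Pi=\Pi/\sqrt{\det\Pi}$. We have

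$$\rho(\Pi,\Pi')^2=\rho(\hat\Pi,\hat\Pi')^2+\tfrac12\ln^2(\det\Pi/\det\Pi').$$

For a unit vector $\nu=(\nu_1,\nu_1,\nu_3)$, put $\tau_\nu(Q)=\nu_1\ln\det\Pi+\nu_3\ln\sigma$. Lemma 1 and the Cauchy–Schwarz inequality give

$$\rho(Q,Q')^2\ge\big(\tau_\nu(Q)-\tau_\nu(Q')\big)^2+\rho(\hat\Pi,\hat\Pi')^2. \tag{1}$$

Finally, given $\lambda>1$ and a nonzero $y\in\mathbb R^2$, let $\Theta_\mu(y)$ have eigenvalue $\lambda^\mu$ on $y$ and $\lambda^{-\mu}$ on $y^\perp$. If $\phi$ is the angle between $y$ and $y'$, then

$$\operatorname{tr}\big(\Theta_\mu(y)^{-1}\Theta_{\mu'}(y')\big)=(\lambda^{\mu-\mu'}+\lambda^{\mu'-\mu})\cos^2\phi+(\lambda^{\mu+\mu'}+\lambda^{-\mu-\mu'})\sin^2\phi. \tag{2}$$

Two matrices of $\mathcal P_2$ with determinant one, for which this trace is $T$, are at distance $\sqrt2\ln T+O(1)$.

## 3 Lower bound: covering balls for 3×3 covariance matrices

We use the following consequence of ETH [12, 13]. There is $c_0>0$ such that Vertex Cover on graphs with $m$ vertices and maximum degree 3 cannot be decided in time $O(2^{c_0m})$.

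### 3.1 Vertex covers on a board

**Definition 2.** *The $n$-board has the $4n^2$ vertices $\mathsf X_{ij}$, with layer $\mathsf X\in\{\mathsf R,\mathsf B,\mathsf H,\mathsf V\}$, row $i\in[n]$ and column $j\in[n]$. Layer $\mathsf R$ is red, layer $\mathsf B$ is blue, and the other two are green. A board graph is a graph on these vertices whose edges all have one of the forms*

$$\mathsf R_{ij}\mathsf B_{ij},\qquad \mathsf R_{ij}\mathsf H_{ij'},\qquad \mathsf B_{ij}\mathsf H_{ij'},\qquad \mathsf R_{ij}\mathsf V_{i'j}.$$

The two ends of an edge have different colors. Permuting rows and columns, in the same way in all layers, takes board graphs to board graphs.

**Lemma 2.** *Under ETH, there is $c_1>0$ such that Vertex Cover on $n$-board graphs cannot be decided in time $O(2^{c_1n^2})$.*

*Proof.* Take a graph with $m$ vertices and maximum degree 3, and set $q=\lceil\sqrt m\rceil$ and $n=7q$. Color it greedily with four colors, and split the color classes into at most $q+4$ independent sets of size at most $q$. Place each set in its own row of layer $\mathsf R$, within the first $q$ columns.

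Every edge now joins some $\mathsf R_{ij}$ and $\mathsf R_{i'j'}$ with $i\ne i'$. Replace it by the path

$$\mathsf R_{ij},\ \mathsf H_{ia},\ \mathsf B_{ia},\ \mathsf R_{ia},\ \mathsf V_{ia},\ \mathsf R_{i'a},\ \mathsf H_{i'a},\ \mathsf R_{i'j'},$$

where $a>q$ is a column not yet used in row $i$ or row $i'$. Such a column exists because fewer than $6q$ other edges have an end in these rows. Subdividing an edge six times raises the vertex cover number by exactly 3, and $n^2=O(m)$. ∎

### 3.2 Packing a vertex cover into lines

Given an integer $t$, split the columns into consecutive *blocks* of $t$ columns, the last possibly shorter. Put $\xi_j=j+n\lfloor(j-1)/t\rfloor$.

**Definition 3.** *For a slope $\beta\in[n]$, the intercept of $\mathsf X_{ij}$ is $i-\beta\xi_j$. A line of slope $\beta$ is the set of all vertices of one layer with a given intercept.*

Columns in different blocks satisfy $|\xi_j-\xi_{j'}|>n$. A line therefore stays in one block and has at most $t$ vertices. We call it *full* if it has exactly $t$.

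We need nearly perfect matchings in hypergraphs whose edge size is logarithmic in the degree. Results of this kind are known [2]. For completeness we prove the version we need, by adapting the martingale process that Blikstad, Svensson, Vintan and Wajc [5] use for graphs.

**Lemma 3.** *Let $0<\eta<1/10$ and $\Delta\ge(32\eta^{-7})^t$. Consider a hypergraph with $m$ edges, each of size $t$, in which two edges share at most one vertex and all degrees are at most $\Delta$. It has a matching of at least $(1-4\eta)m/\Delta$ edges.*

*Proof.* Put $z=(1-3\eta)/\Delta$ and $\Gamma=\eta^{-t}$, so that $\Delta\ge2t^4\Gamma^4/\eta^3$. Each vertex $v$ has a load $L_v$, initially 0. Its weight $W_v$ is $1/(1-L_v)$ while $v$ is unmatched, and 0 afterwards. Write $W_T=\prod_{u\in T}W_u$.

Process the edges in a fixed order. If some $v\in e$ has $L_v>1-2\eta$, skip $e$ and set $q_e=0$. Otherwise, using the current weights, set $q_e=zW_e$ and raise each $L_v$, $v\in e$, by $zW_{e\setminus v}$. Then add $e$ to the matching with probability $q_e$.

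By induction, loads stay at most $1-\eta$ and products of at most $t$ weights stay at most $\Gamma$. Indeed, these bounds make each increment, and each $q_e$, at most $\Gamma/\Delta\le\eta$.

Processing $e$ multiplies $1-L_v$ by $1-q_e$ for each unmatched $v\in e$. So the weights on $e$ are all multiplied by 0 with probability $q_e$, and by $1/(1-q_e)$ otherwise. Any other edge $f$ meets $e$ at most once. It follows that $W_f$ and $W_{f\setminus v}$, frozen just before $f$ is processed, are martingales of mean 1.

With these frozen terms, consider the martingale $Y_v=z\sum_{f\ni v}W_{f\setminus v}$. Its initial value is at most $1-3\eta$, and its final value is at least the final load of $v$.

Processing an edge through $v$ leaves $Y_v$ unchanged. At most $t\Delta^2$ other edges $e$ affect it. Each affects at most $t$ terms, because the sets $f\setminus v$ are disjoint. These terms have a sum $y\le t\Gamma/\Delta$, so the step has conditional variance

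$$y^2q_e/(1-q_e)\le2t^2\Gamma^3/\Delta^3 .$$

Hence $\operatorname{Var}Y_v\le2t^3\Gamma^3/\Delta$. By Chebyshev's inequality, an edge $f$ is skipped with probability at most $2t^4\Gamma^3/(\eta^2\Delta)\le\eta/\Gamma$. Therefore

$$\mathbb E\,q_f\ge z\big(1-\Gamma\Pr[f\text{ is skipped}]\big)\ge(1-4\eta)/\Delta .$$

Summing over $f$ proves the lemma. ∎

**Lemma 4.** *Fix $0<\eta<1/10$, let $n$ be large enough, and set*

$$t=\left\lfloor\frac{\ln n}{3\ln(32\eta^{-8})}\right\rfloor. \tag{3}$$

*For every set $S$ of vertices of the $n$-board, the rows and columns can be permuted so that $S$ becomes a disjoint union of full lines and at most $30\eta n^2$ other vertices.*

*Proof.* Implied constants may depend on $\eta$. In each column of each layer, discard fewer than $\eta n$ elements of $S$ so that the number left is a multiple of $\lceil\eta n\rceil$. The four counts of a column now take $O(1)$ possible values. Order the columns so that all but $O(t)$ of them lie in blocks of $t$ columns with identical counts, and discard the elements in the other columns. In total we have discarded at most $5\eta n^2$ elements.

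Permute the rows uniformly at random. Fix a layer and a block whose columns each hold $pn>0$ elements of $S$ in that layer, so $p\ge\eta$. Take $s\le2t$ positions there, in distinct rows, and reveal these rows one at a time. Each position belongs to $S$ with conditional probability between $(pn-2t)/n$ and $pn/(n-2t)$. So all of them do with probability

$$p^s\big(1+O(t^2/n)\big). \tag{4}$$

Consider only full lines of slope at most $D=\lfloor\sqrt n\rfloor$ in this layer and block. There are at least $D(n-tD)=(1-o(1))Dn$ of them, and any two share at most one vertex. For a position $v$, let $Z_v$ count those lines $f\ni v$ with $f\setminus v\subseteq S$. By (4), $\mathbb EZ_v\le(1+o(1))Dp^{t-1}$.

Lines through $v$ with slopes $\beta,\beta'$ share another row only if $a\beta=a'\beta'$ for some $a,a'\in[t]$. This concerns at most $Dt^2$ ordered pairs of slopes. By (4), each other pair contributes $O(t^2/n)$ to the variance. Hence $\operatorname{Var}Z_v=O(Dt^2)$.

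Put $\Delta=(1+\eta)Dp^{t-1}$. Since $(32\eta^{-8})^t\le n^{1/3}$, we have $\Delta\ge(32\eta^{-7})^t$, and Chebyshev's inequality gives

$$t\Pr[Z_v>\Delta]=O(t^3\eta^{-2t}/D)=o(p^t).$$

Keep the lines that are contained in $S$ and have $Z_v\le\Delta$ at all their vertices. Their expected number is at least $(1-o(1))Dnp^t$, and they satisfy the hypotheses of Lemma 3. Their largest matching thus has expected size at least

$$(1-o(1))\frac{1-4\eta}{1+\eta}\,pn\ge(1-6\eta)pn .$$

Summing over layers and blocks, some row permutation leaves at most $6\eta\cdot4n^2$ further elements uncovered. ∎

### 3.3 From lines to balls

A *request* is a pair $(\chi,\beta)$ of a color and a slope. A list of requests is *feasible* for a board graph if one can choose, for each request, a line of that color and slope so that the chosen lines together form a vertex cover.

The construction uses the classical relation between $\mathcal P_3$ at large scale and the projective plane [6, Ch. II.10]. Each edge becomes a matrix whose extreme eigenvectors encode its ends. Each request becomes a distant *anchor*, which occupies one ball. That ball can only cover matrices that nearly agree in a bivariate marginal, of the matrix or of its inverse, selected by the anchor. This marginal records the intercept.

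**Proposition 1.** *Given an $n$-board graph with $n\ge2$, a block length $t$, and $1\le k\le4n^2$ requests, one can compute in polynomial time a set $P\subset\mathcal P_3$ of rational matrices with $O(\log n)$-bit entries such that*

- *$R_k(P)\le r_0$ if the list is feasible,*
- *$R_k(P)>r_1$ otherwise.*

*Here $r_0,r_1$ are explicit multiples of $\ln n$ with $r_1/r_0>1+1.1\cdot10^{-7}$.*

*Proof.* Let $K$ be a sufficiently large absolute constant divisible by 100. Put $\lambda=n^K$, $\delta=1/\lambda$ and $M=1500$. We set

$$r_0=\sqrt{M^2+8.1}\,\ln\lambda,\qquad r_1=\sqrt{M^2+8.6}\,\ln\lambda,$$

and use the rescaled quantities $\bar\rho=\rho/\ln\lambda$ and $\bar\tau=\tau_\nu/\ln\lambda$.

We write $f\lesssim g$ when $f\le n^cg$ for an absolute constant $c$ independent of $K$, using the positive semidefinite order for matrices. We write $f\asymp g$ when this holds both ways, and $O^*(g)$ for a term of absolute value $\lesssim g$. Note that $Q\asymp Q'$ implies $\bar\rho(Q,Q')=O(1/K)$.

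*Edge matrices.* An edge $e$ has a red or blue end, in some row $i$ and column $j$. Put $x_e=(\delta\xi_j,\delta i,1)$ and

$$\ell_e=\begin{cases}(-\delta\xi_{j'},\ 1,\ -\delta i+\delta^2\xi_j\xi_{j'})&\text{if the other end is }\mathsf H_{ij'},\\ (1,\ -\delta i',\ -\delta\xi_j+\delta^2ii')&\text{if the other end is }\mathsf V_{i'j},\\ (1,\ 0,\ -\delta\xi_j)&\text{if }e=\mathsf R_{ij}\mathsf B_{ij}.\end{cases}$$

In each case $\ell_e\perp x_e$. Let $\Sigma_e$ have eigenvectors $x_e$, $x_e\times\ell_e$, $\ell_e$, with eigenvalues $\lambda^{u_1},\lambda^{u_2},\lambda^{u_3}$. Here $u=(8,0,-8)+h/100$, and $h$ depends on the colors of $e$ as in the second column below.

| colors of $e$ | $h$ | $h^*=(-h_3,-h_2,-h_1)$ |
|---|---|---|
| red, green | $(0,1,0)$ | $(0,-1,0)$ |
| blue, green | $(0,-1,-2)$ | $(2,1,0)$ |
| red, blue | $(1,-1,0)$ | $(0,1,-1)$ |

*Anchors.* Let $(\chi,\beta)$ be request number $s$, and put $b=\beta+s\delta$. If $\chi$ is red or blue, define

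$$a=(1,b,0),\qquad Gz=(z_3,\ z_2-bz_1,\ z_1),\qquad T_s(Q)=GQG^\top .$$

If $\chi$ is green, define

$$a=(1,b^2,b),\qquad Gz=(z_2-bz_3,\ bz_1-z_3,\ z_1),\qquad T_s(Q)=GQ^{-1}G^\top .$$

In both cases $T_s$ is an isometry, $Ga=(0,0,1)$, $|\det G|=1$ and $GG^\top\asymp I$. Let $\nu=(-2,-2,1)/3$ if $\chi$ is blue, and $\nu=(0,0,1)$ otherwise. The anchor $A_s$ is defined by

$$T_s(A_s)=\operatorname{diag}(\lambda^{v_1},\lambda^{v_2},\lambda^{v_3}),\qquad v=(4,4,-8)+2M\nu .$$

The set $P$ consists of the edge matrices and the anchors. All exponents of $\lambda$ are bounded multiples of $1/100$, so the entries are rationals with $O(\log n)$ bits.

*Step 1: the edges as seen from one request.* Fix $s$. For an edge $e$, put $(x^+,x^-,g)=(x_e,\ell_e,h)$ if $\chi$ is red or blue, and $(x^+,x^-,g)=(\ell_e,x_e,h^*)$ if $\chi$ is green. Then $Q_e:=T_s(\Sigma_e)=GSG^\top$, where $S$ has top eigenvector $x^+$, bottom eigenvector $x^-$, and eigenvalues $\lambda^{w_i}$ with $w=(8,0,-8)+g/100$.

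In every case $\langle a,x^-\rangle$ equals $1$ or $\beta$ up to $O^*(\delta)$. Hence $1/\sigma(Q_e)=a^\top S^{-1}a\asymp\lambda^{-w_3}$.

Let $y_e$ consist of the first two coordinates of $Gx^+$. One of them equals $1$ or $\beta$ up to $O^*(\delta)$, so $\|y_e\|\asymp1$. We have

$$\Pi(Q_e)\lesssim\lambda^{w_1}y_ey_e^\top+\lambda^{w_2}I .$$

Both sides have determinant $\asymp\lambda^{w_1+w_2}$, since $\det\Pi=\det Q_e/\sigma$. The reverse inequality follows, and therefore

$$\sigma(Q_e)\asymp\lambda^{w_3},\qquad \Pi(Q_e)\asymp\lambda^{(w_1+w_2)/2}\,\Theta_\mu(y_e),\qquad \mu=\tfrac{w_1-w_2}2\ge3.995. \tag{5}$$

In particular,

$$\bar\tau(T_sA_s)-\bar\tau(Q_e)=2M-\langle\nu,g\rangle/100+O(1/K). \tag{6}$$

Call $e$ *eligible* if it has an end of color $\chi$. The table shows that $\langle\nu,g\rangle=0$ for eligible edges, and $\langle\nu,g\rangle\le-2/3$ for the others.

Let $e$ be eligible, and let $\gamma\in\mathbb Z$ be the intercept, for slope $\beta$, of its end of color $\chi$. Substitution gives

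$$y_e=\begin{cases}\big(1+O^*(\delta),\ \delta\gamma+O^*(\delta^2)\big)&\text{if that end is in }\mathsf R,\mathsf B\text{ or }\mathsf H,\\ \big(-\delta\gamma+O^*(\delta^2),\ \beta+O^*(\delta)\big)&\text{if it is in }\mathsf V.\end{cases}$$

For two eligible edges, the angle $\phi$ between $y_e$ and $y_{e'}$ thus satisfies

$$\begin{aligned}\sin\phi&\lesssim\delta^2&&\text{if their ends of color }\chi\text{ lie on one line of slope }\beta,\\ \sin\phi&\gtrsim\delta&&\text{otherwise.}\end{aligned} \tag{7}$$

*Step 2: a feasible list gives $R_k(P)\le r_0$.* Consider the line chosen for request $s$. If it touches no edge, center a ball at $A_s$. Otherwise let $e_0$ be an edge that it touches, and use the center $T_s^{-1}(C)$, where

$$C=\operatorname{diag}\big(\lambda^{4+M\nu_1}\Theta_2(y_{e_0}),\ \lambda^{-8+M\nu_3}\big).$$

The eigenvalue exponents of $C$ form the vector $c=(6,2,-8)+M\nu$. As $v_1=v_2$, the matrices $C$ and $T_sA_s$ commute, so $\bar\rho(C,T_sA_s)^2=\|c-v\|^2=M^2+8$.

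Let $e$ be any edge touched by the line. By (2) and (7), $\Theta_2(y_{e_0})\asymp\Theta_2(y_e)$. Apply the upper bound of Lemma 1 to $C$ and $Q_e$. Its last term is at most 1, because

$$\theta(C)=0,\qquad \|\theta(Q_e)\|\le\|\Pi(Q_e)^{-1}\|\,\|Q_e\|\lesssim\lambda^9,\qquad \|\Pi(C)\|/\sigma(C)=\lambda^{14-M}.$$

With (5), this gives $\bar\rho(C,Q_e)\le\|c-w\|+O(1/K)$. Since $\langle\nu,g\rangle=0$,

$$\|c-w\|^2=M^2+\|(2,-2,0)+g/100\|^2\le M^2+8.09 .$$

For large $K$, the ball of radius $r_0$ therefore contains $A_s$ and the matrices of all edges touched by the line. These $k$ balls cover $P$.

*Step 3: the anchors are far apart.* Put $\Lambda=\lambda^{v_3-v_1}=\lambda^{2988}$. Up to a scalar factor, a red or blue anchor is $\asymp I+\Lambda aa^\top$, and a green anchor is $\asymp(I+\Lambda aa^\top)^{-1}$.

If $J$ is the ratio of the largest to the smallest value of $z^\top Az/z^\top A'z$, then $\rho(A,A')\ge(\ln J)/\sqrt2$. Scalar factors do not affect $J$, so we drop them.

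Suppose that neither anchor is green. The case of two green anchors is the same after inversion. Their parameters $b$ differ by at least $\delta$, so $\sin\angle(a,a')\gtrsim\delta$. The quotient is then $\gtrsim\Lambda\delta^2$ for a suitable $z\perp a'$, and $\lesssim(\Lambda\delta^2)^{-1}$ for a suitable $z\perp a$.

If only $A'$ is green, then $\langle a,a'\rangle\ge1$. The quotient is $\gtrsim\Lambda^2$ at $z=a'$, and $\asymp1$ for $z\perp a,a'$.

In all cases $J\gtrsim\lambda^{5972}$, so $\bar\rho(A,A')>4000$.

*Step 4: $R_k(P)\le r_1$ gives a feasible list.* A ball of radius $r_1$ has $\bar\rho$-diameter less than $2M+0.006$. By Step 3, each of the $k$ balls contains exactly one anchor. Consider the ball containing $A_s$, and let $C$ be the image of its center under $T_s$.

By (1) and (6), the matrix of an ineligible edge is at $\bar\rho$-distance at least $2M+1/150-O(1/K)$ from $A_s$. It is therefore outside the ball.

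If $\Sigma_e$ is in the ball, add the inequalities (1) for the pairs $(C,T_sA_s)$ and $(C,Q_e)$. By (6), the two $\bar\tau$ terms sum to at least $2M^2-O(1/K)$. Hence

$$\bar\rho\big(\hat\Pi(C),\hat\Pi(Q_e)\big)^2\le17.2+O(1/K)<4.2^2 .$$

Any two edges in the ball thus satisfy $\bar\rho(\hat\Pi(Q_e),\hat\Pi(Q_{e'}))<8.4$. Suppose that their ends of color $\chi$ were on different lines of slope $\beta$. Then (2), (5) and (7) would make this distance at least $5.99\sqrt2-O(1/K)>8.4$, a contradiction.

So one line of color $\chi$ and slope $\beta$ touches all edges in the ball. These $k$ lines form a vertex cover. ∎

### 3.4 No $(1+10^{-7})$-approximation in time $2^{o(k\log k)}$

The vertices left over by Lemma 4 are few enough to be guessed. So are the permutations, since the board has only $n$ rows and $n$ columns.

**Algorithm 1** Does an $n$-board graph have a vertex cover of size at most $q\le4n^2$?

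```
1: define t by (3)
2: for each permutation of the rows and each permutation of the columns do
3:     for each set S0 of at most 30ηn² vertices do
4:         for each multiset of k requests with |S0| + kt ≤ q do
5:             form the permuted graph without the edges touched by S0
6:             if the requests are feasible for it then return yes
7: return no
```

**Proposition 2.** *Assume ETH and fix $d\ge3$. No algorithm computes a $(1+10^{-7})$-approximation of the $k$-center problem in $\mathcal P_d$ in time $2^{o(k\log k)}$ times a polynomial in the input length. The same holds for the family of all $d$-variate normal distributions with the Fisher metric.*

*Proof.* Algorithm 1 is correct for large $n$. If it accepts, then $S_0$ and $k$ lines of at most $t$ vertices each form a vertex cover of size at most $q$. Conversely, Lemma 4 applied to such a cover provides an accepting choice.

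There are $(n!)^2=2^{o(n^2)}$ pairs of permutations and at most $(4n^2+1)^{3n}=2^{o(n^2)}$ multisets of requests. There are $2^{O(\eta\log(1/\eta))n^2}$ sets $S_0$, with an absolute implied constant.

Suppose that the approximation algorithm exists for $d=3$. By Proposition 1, one call decides line 6, the case $k=0$ being trivial. For fixed $\eta$ we have $k\le4n^2/t=O(n^2/\log n)$, so the call takes time $2^{o(n^2)}$. Algorithm 1 then runs in time $2^{O(\eta\log(1/\eta))n^2+o(n^2)}$. For small $\eta$, this contradicts Lemma 2.

An isometric embedding with a 1-Lipschitz retraction preserves $R_k$. For $d>3$, use $Q\mapsto\operatorname{diag}(Q,I)$. By Lemma 1, taking the upper left block is such a retraction. For all normal distributions, the Fisher length element is

$$d\mu^\top Q^{-1}d\mu+\tfrac12\operatorname{tr}\big((Q^{-1}dQ)^2\big),$$

so resetting the mean to $\mu_0$ is such a retraction. ∎

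## 4 Comparing the subfamilies of normal distributions

In this section the space and $\epsilon\in(0,1)$ are fixed, and constants may depend on both. A 2-approximation [11] leaves $O(1/\epsilon)$ radii to try. It thus suffices, given $r\ge R_k(P)$, to find a cover by $k$ balls of radius $(1+\epsilon)^{O(1)}r$. Runs that exceed their time bound are abandoned.

We first recall why the bound of [17] holds for all three families, although only the first has constant curvature. All are complete, simply connected and nonpositively curved. The *fixed-radius iteration* of [17] starts at an input point. While some $p$ is farther than $(1+\epsilon)r$, it moves the center towards $p$ until their distance is $r$.

This move is the projection onto the convex set $B(p,r)$. If the points lie in a ball $B(c^*,r)$, the move decreases the squared distance to $c^*$ by at least $\epsilon^2r^2$ [6, Prop. II.2.4]. So there are at most $\epsilon^{-2}$ moves. Running $k$ copies, and guessing the cluster of each uncovered point, gives a search tree with at most $k^{k(1+\epsilon^{-2})}$ leaves. This matches Proposition 2.

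### 4.1 Products of hyperbolic spaces

Let $\mathbb X$ be a fixed Riemannian product of rescaled hyperbolic spaces, where $\mathbb H^1=\mathbb R$ is allowed. Examples are the diagonal family and $\mathcal P_2$, which is the product of a line and a hyperbolic plane.

Write a point of the half-space model of $\mathbb H^D$ as $x=(x',h_x)$, with $x'\in\mathbb R^{D-1}$ and height $e^{h_x}$. Then

$$2\cosh\rho(x,y)=\big(\|x'-y'\|^2+e^{2h_x}+e^{2h_y}\big)e^{-h_x-h_y}.$$

With $H(x,y)=\max(h_x,h_y,\ln\|x'-y'\|)$, it follows that

$$\big|\rho(x,y)-(2H(x,y)-h_x-h_y)\big|\le\ln3. \tag{8}$$

**Lemma 5.** *There is a constant $C$ such that, for every $r>0$, some family of subsets of $\mathbb X$, called cells, has two properties:*

1. *Each point lies in at most $C$ cells, which can be listed in constant time.*
2. *Each ball $B(c,r)$ is covered by at most $C$ cells contained in $B(c,(1+\epsilon)r)$.*

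*Proof.* Let $\omega=\epsilon'r$ for a small constant $\epsilon'$. In one factor $\mathbb H^D$, we construct cells satisfying property 1. For each $c$, we assign to every $x\in B(c,r)$ a cell containing $x$, using $O(1)$ cells in all, so that

$$\rho(c,y)\le\rho(c,x)+C_D\,\omega\qquad\text{for all }y\text{ in that cell}. \tag{9}$$

Here $C_D$ depends only on $D$. Products of such cells, after rescaling the factors, prove the lemma when $\epsilon'$ is small enough.

Every cell has the form $Z\times[h_0,h_0+\omega)$, where $h_0\in\omega\mathbb Z$ and $Z$ is a half-open cube of a regular grid in $\mathbb R^{D-1}$.

If $\omega\le1$, use the grid of side $\omega e^{h_0}$. These cells partition the space, have diameter $O_D(\omega)$, and contain balls of radius $\Omega_D(\omega)$. Since $r\le1/\epsilon'$, comparing volumes shows that $B(c,r)$ meets $O(1)$ cells.

If $\omega>1$, use all grids of side $e^g$ with $g\in\omega\mathbb Z$ and $h_0\le g\le h_0+r+4\omega$. Property 1 is clear. Given $x\in B(c,r)$, round $h_x$ down to $h_0$ and $H(c,x)$ up to $g$, and assign to $x$ the corresponding cell.

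By (8), the nonnegative numbers $H(c,x)-h_x$ and $H(c,x)-h_c$ sum to at most $r+\ln3$. So the pair $(h_0,g)$ is allowed, and takes $O(1)$ values for a given $c$. The cube is within Euclidean distance $e^g$ of $c'$, which leaves $O(1)$ choices for it. Finally, each $y$ in the cell has $|h_y-h_x|\le\omega$ and $\|y'-c'\|\le(1+\sqrt D)e^g$. Thus (8) gives (9). ∎

**Proposition 3.** *For fixed $\mathbb X$ and $\epsilon$, a $(1+\epsilon)$-approximation of the $k$-center problem in $\mathbb X$, with its centers, can be computed in time $2^{O(k)}N$.*

*Proof.* Build a set of at most $Ck$ cells by repeatedly taking an uncovered input point and branching on the cells that contain it. The search tree has at most $C^{Ck}$ leaves. If $r\ge R_k(P)$, some leaf covers $P$ using only the cells that Lemma 5 provides for the optimal centers.

At each leaf that covers $P$, examine every subset of its cells. Run the fixed-radius iteration with radius $(1+\epsilon)r$ on the input points in these cells, for at most $\epsilon^{-2}$ moves. Mark the subset if this yields an enclosing ball of radius $(1+\epsilon)^2r$.

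Dynamic programming over subsets finds a partition of the cells into at most $k$ marked subsets, if there is one, in time $O(k3^{Ck})$. At the leaf described above, grouping the cells by optimal center is such a partition. ∎

The single exponential is necessary. The proof uses chains of points, as Feder and Greene [10] do in the plane. In a product of two hyperbolic planes, chains of constant length can realize any graph.

**Proposition 4.** *For fixed $d\ge2$ and $0<\epsilon<1$, computing a $(1+\epsilon)$-approximation of the $k$-center problem in $(\mathbb H^2)^d$ is NP-hard. Under ETH, it cannot be done in time $2^{o(k)}$ times a polynomial in the input length.*

*Proof.* By projection onto two factors, we may assume $d=2$. Take a graph $(V,E)$ with $m$ vertices and maximum degree 3. In the first plane, draw one ray from the origin for each vertex. In the second, draw one for each edge. Make the mutual angles $\Omega(1/m)$.

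Points at distances $a,b$ on rays with angle $\phi$ satisfy $\cosh\rho\ge\sin^2(\phi/2)\cosh(a+b)$. So, up to an additive $O(\log m)$, distances on the product of the two unions of rays are those of a product of two star-shaped trees.

In the latter, the sphere of radius $L$ about the origin is the complete bipartite graph on $V\cup E$, with arcs of angular length $\pi/2$. Two of its points at angular distance $\phi$ are at distance $2L\sin(\min(\phi,\pi)/2)$.

The incidence arcs form a copy of $(V,E)$ with edges of angular length $\pi$. Divide each edge into $q$ equal parts, where $q\ge5$ is an odd constant. The subdivided graph is triangle-free, and its vertex cover number is larger by $|E|(q-1)/2$. Let $P$ consist of the midpoints of its edges.

The midpoints next to a vertex are within distance $L\pi/(2q)$ of it. Midpoints of disjoint edges have angular distance at least $2\pi/q$, since a shortcut along a non-incidence arc costs $\pi/2$. A ball of radius less than $L\sin(\pi/q)$ therefore covers only pairwise adjacent edges, and these share a vertex.

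Take $L=m$, return to $\mathbb H^2\times\mathbb H^2$, and round the points to $O(m)$-bit rationals, moving each by at most 1. Both thresholds change by $O(\log m)$. We have reduced Vertex Cover to instances with $k=O(m)$ and gap $(2q/\pi)\sin(\pi/q)-o(1)$. This exceeds $1+\epsilon$ for large $q$ and $m$. ∎

### 4.2 A single hyperbolic space

To complete the comparison, we combine greedy covering, as in [7], with separators, as in [14]. The spherical family is the case $D=d+1$.

**Proposition 5.** *For fixed $D\ge2$ and $\epsilon$, a $(1+\epsilon)$-approximation of the $k$-center problem in $\mathbb H^D$ can be computed in time $2^{O(k^{1-1/D})}N^{O(1)}$.*

*Proof.* If $r\ge3/\epsilon$, repeatedly take a lowest uncovered point $x$, and open the ball of radius $r+2\ln3$ about $(x',h_x+r)$. By (8), it contains every $y$ with $h_y\ge h_x$ and $\rho(x,y)\le2r$. The selected points are thus pairwise more than $2r$ apart, so there are at most $k$ of them.

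If $r<3/\epsilon$, use the partition from the proof of Lemma 5, with $\epsilon'$ so small that $\omega\le1$. The input meets $O(k)$ cells. Keep one input point in each, and one candidate center in each cell within distance $r$ of these cells. This changes radii by $O_D(\omega)$.

It remains to dominate the kept points by $k$ candidates. The relevant graph is a subgraph of the intersection graph of $O(k)$ balls of radius $O(r)$, and each point of the space lies in $O(1)$ of these balls. They are Euclidean balls in the half-space model.

By [16], the intersection graph of any $m$ balls of bounded overlap in $\mathbb R^D$ has a balanced separator of size $O(m^{1-1/D})$. Our graph therefore has treewidth $O(k^{1-1/D})$, and the standard dynamic program for domination gives the stated time. ∎
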